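# A Uniform Error Bound for Stochastic Kriging: A Short Proof by Union Bounds

Claude

*Autonomous unpublished manuscript*

In this work, we give a short, self-contained proof of the uniform error bound of Chen, Zhang, Xie, and Zhang for the stochastic kriging (SK) predictor, including its explicit Lipschitz constant for the mean response surface. Existing proofs rest on Dudley's entropy bound, the Borell–TIS inequality, and a theorem on the differentiability of Gaussian sample paths. Ours uses none of the three. Its main step is one union bound over grids whose mesh is tied to the confidence level. The same step yields two assertions of the theorem that the earlier arguments do not reach: using the explicit constant costs no coverage probability, and the input space need not be convex.

CCS Concepts: • **Computing methodologies** → **Uncertainty quantification**.

Additional Key Words and Phrases: Metamodeling, Gaussian Processes, Simultaneous Confidence Bands, Maximal Inequalities

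## 1 Introduction

Stochastic kriging [1] models the mean response of a simulation as a Gaussian process (GP) observed under heteroscedastic noise. Its predictive variance gives a confidence interval at any single input. A statement about the entire surface calls for a bound that holds at all inputs at once. Chen et al. [3, Theorem 1] provided such a bound (see also [18]) by carrying over two theorems that Lederer, Umlauft, and Hirche (2019) had proved for homoscedastic noise [9].

The shortest existing proof that we know of is the revised one of Lederer et al. (2023) [10, Section III], which applies equally to SK. Its easy part bounds the error on a grid, following Srinivas et al. (2012) [14], and leaves the grid by continuity, with the help of an inequality of Curi et al. (2020) [5]. The difficulty lies in the explicit Lipschitz constant of the unknown function. There, the sample paths are differentiated using [8], and the expected supremum of each partial derivative is bounded by Dudley's entropy integral [6]. The integral is then estimated, and the Borell–TIS inequality [2, 16] turns the result into a tail bound. Entropy and chaining methods have also been applied to noiseless kriging [17], GP optimization [4], and GP regression [12], with bounds of other forms.

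In this work, we replace that sequence of theorems by one elementary lemma, applied to mean-square derivatives. The lemma is a variant of Fernique's chaining inequality [7], started at the scale that Pickands [13] used for high excursions. These ideas are classical. Our contribution is a choice of grids for which the whole computation reduces to two geometric series, and the resulting proof of the full theorem. The easy grid step and the bound for the predictive mean are those of [9], and we repeat them for completeness.

Section 2 sets up the model and notation. Section 3 states and proves the theorem, with one step for nonconvex input spaces placed in Appendix A. Section 4 compares the proof with the earlier ones, and Section 5 concludes.

## 2 Background

This section recalls the SK model and collects the elementary facts used later.

### 2.1 Review of Stochastic Kriging

Let $\mathcal X\subset\mathbb R^d$ be compact, with diameter $r>0$. As in [3], the mean response $f$ is a stationary zero-mean GP with covariance function $\Sigma_{\mathsf M}$ on $\mathbb R^d\times\mathbb R^d$, and its paths are continuous on $\mathcal X$. The simulation is run $n_i$ times at each of the design points $\mathbf x_1,\dots,\mathbf x_k\in\mathcal X$, denoted collectively by $\mathbf X$. The outputs are
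$$\mathcal Y_j(\mathbf x_i)=f(\mathbf x_i)+\varepsilon_j(\mathbf x_i),$$
where the $\varepsilon_j(\mathbf x_i)\sim N(0,\mathsf V(\mathbf x_i))$ are independent of each other and of $f$. The vector $\bar{\mathcal Y}$ of the $k$ sample averages has the invertible covariance matrix $\Sigma:=\Sigma_{\mathsf M}(\mathbf X,\mathbf X)+\operatorname{diag}(\mathsf V(\mathbf x_i)/n_i)$. Dropping the subscripts $k,B$ of [3], we write the SK predictor and its variance as
$$\mu(\mathbf x)=\Sigma_{\mathsf M}(\mathbf x,\mathbf X)^\top\Sigma^{-1}\bar{\mathcal Y},\qquad \sigma^2(\mathbf x)=\Sigma_{\mathsf M}(\mathbf x,\mathbf x)-\Sigma_{\mathsf M}(\mathbf x,\mathbf X)^\top\Sigma^{-1}\Sigma_{\mathsf M}(\mathbf x,\mathbf X).$$

The error $\eta(\mathbf x):=f(\mathbf x)-\mu(\mathbf x)$ has variance $\sigma^2(\mathbf x)$ and is uncorrelated with $\bar{\mathcal Y}$. It is therefore the orthogonal projection of $f(\mathbf x)$, in $L^2(\mathrm P)$, onto the orthogonal complement of the entries of $\bar{\mathcal Y}$.

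### 2.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|W\|_2:=(\mathrm EW^2)^{1/2}$ for a random variable $W$. The covering number $M(\tau,\mathcal X)$ is the least size of a grid $\mathbb X_\tau\subseteq\mathcal X$ that has a point within distance $\tau$ of every point of $\mathcal X$.

*Lipschitz kernels.* A covariance function $C$ has Lipschitz constant $L$ on $\mathcal X$ if $|C(\mathbf x,\mathbf z)-C(\mathbf y,\mathbf z)|\le L\|\mathbf x-\mathbf y\|$ for $\mathbf x,\mathbf y,\mathbf z\in\mathcal X$. For convex $\mathcal X$, the maximal gradient norm used in [3] is such a constant. Expanding the square shows that a zero-mean process $g$ with covariance $C$ satisfies
$$\|g(\mathbf x)-g(\mathbf y)\|_2^2\le 2L\|\mathbf x-\mathbf y\|. \tag{1}$$

*Normal tails.* A standard normal vector in the plane falls in the centered disc of radius $u$ with probability $1-e^{-u^2/2}$, and this disc lies in $[-u,u]^2$. Hence every zero-mean normal $W$ satisfies
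$$\mathrm P\big(|W|\le u\|W\|_2\big)\ \ge\ \sqrt{1-e^{-u^2/2}}\ \ge\ 1-e^{-u^2/2},\qquad u\ge0. \tag{2}$$

*Nets.* A $\delta$-net of a set $T$ is a maximal subset whose pairwise distances exceed $\delta$. Every point of $T$ is within $\delta$ of the net. If $T$ lies in a ball of radius $\rho$ in $\mathbb R^\nu$, then the net has at most $(1+2\rho/\delta)^\nu$ points, because the balls of radius $\delta/2$ around them are disjoint and lie in a ball of radius $\rho+\delta/2$.

*Mean-square derivatives.* Suppose that the kernels $\Sigma_{\mathsf M}^{\partial i}(\mathbf x,\mathbf y):=\partial^2\Sigma_{\mathsf M}(\mathbf x,\mathbf y)/\partial x_i\partial y_i$ exist. For a stationary covariance, this is equivalent to being twice continuously differentiable. The covariances of the difference quotients of $f$ then converge, so the quotients are Cauchy in $L^2(\mathrm P)$. Their limits $\partial_if$ are zero-mean GPs with the continuous covariances $\Sigma_{\mathsf M}^{\partial i}$. Thus $\mathbf x\mapsto f(\mathbf x)$ is a $C^1$ map into $L^2(\mathrm P)$, and $\nabla f$ always denotes its gradient in this sense.

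## 3 Uniform Error Bound for Stochastic Kriging

This section states Theorem 1 of [3] and proves it. In [3], the symbol $L_f$ denotes both a Lipschitz constant of $f$ and an explicit number that is such a constant with high probability. Parts (b) and (d) cover the two readings.

**Theorem 1.** *Let $\Sigma_{\mathsf M}$ have Lipschitz constant $L_\Sigma$ on $\mathcal X$. Fix $\alpha,\alpha_L\in(0,1)$ and $\tau>0$.*

*(a) On $\mathcal X$, the predictor $\mu$ has Lipschitz constant $L_\mu$ and $\sigma$ has modulus of continuity $\omega$, where*
$$L_\mu=L_\Sigma\sqrt k\,\|\Sigma^{-1}\bar{\mathcal Y}\|,\qquad \omega(h)=\sqrt{2hL_\Sigma\Big(1+k\|\Sigma^{-1}\|\max_{\mathbf x,\mathbf y\in\mathcal X}\Sigma_{\mathsf M}(\mathbf x,\mathbf y)\Big)}.$$

*(b) Put $\beta=2\log(M(\tau,\mathcal X)/\alpha)$ and $\gamma=(L_\mu+L_f)\tau+\sqrt\beta\,\omega(\tau)$. If $L_f$ is a (possibly random) Lipschitz constant of $f$ on $\mathcal X$, then*
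$$\mathrm P\Big(|\mu(\mathbf x)-f(\mathbf x)|\le\sqrt\beta\,\sigma(\mathbf x)+\gamma,\ \ \forall\mathbf x\in\mathcal X\Big)\ge1-\alpha. \tag{3}$$

*Suppose further that each $\Sigma_{\mathsf M}^{\partial i}$ exists and has Lipschitz constant $L_\Sigma^{\partial i}$ on $\mathcal X$. Set*
$$s_i=\max_{\mathbf x\in\mathcal X}\sqrt{\Sigma_{\mathsf M}^{\partial i}(\mathbf x,\mathbf x)},\qquad m_i=\max\Big\{s_i,\sqrt{rL_\Sigma^{\partial i}}\Big\},$$
$$L^*=\Big\|\Big(\sqrt{2\log(2d/\alpha_L)}\;s_i+12\sqrt{6d}\;m_i\Big)_{i=1}^d\Big\|.$$

*(c) With probability at least $1-\alpha_L$, the number $L^*$ is a Lipschitz constant of $f$ on $\mathcal X$.*

*(d) Inequality (3) also holds with $L_f=L^*$.*

### 3.1 A Maximal Inequality

We first explain the idea. In $L^*$, the confidence term $u=\sqrt{2\log(2d/\alpha_L)}$ is multiplied by exactly the standard deviation $s_i$. Chaining from a fixed grid would give it a larger coefficient, and the Borell–TIS inequality is what avoids this loss in the earlier proofs. We instead start from a grid with mesh of order $u^{-2}$. The logarithm of its size is at most linear in $u$, so an additive shift of $u$ pays for the union bound. Increments below this scale have standard deviation of order $1/u$, so their contribution does not grow with $u$.

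**Lemma 1.** *Let $T$ be a countable subset of a ball of radius $\rho>0$ in $\mathbb R^\nu$. Let $g$ be a zero-mean GP on $T$ with $\|g(\mathbf x)\|_2\le s$ and $\|g(\mathbf x)-g(\mathbf y)\|_2^2\le\lambda\|\mathbf x-\mathbf y\|$. Then, for every $u\ge0$,*
$$\mathrm P\Big(\sup_T|g|>(u+5\sqrt\nu)\,s+4\sqrt{\nu\lambda\rho}\Big)\le\tfrac12e^{-u^2/2}.$$

*Proof.* By taking an increasing union, we may assume that $T$ is finite. Put $t=u+5\sqrt\nu$ and $b_j=4^jt/\sqrt\nu$ for $j\ge0$, and let $T_j$ be a $(\rho/b_j^2)$-net of $T$. Then $|T_j|\le(1+2b_j^2)^\nu\le e^{2\nu b_j}$, and $T_j=T$ for large $j$.

The *links* of level $0$ are the variables $g(\mathbf x)$ with $\mathbf x\in T_0$. The links of level $j\ge1$ are the variables $g(\mathbf x)-g(\mathbf x')$, one for each $\mathbf x\in T_j$, where $\mathbf x'$ is a nearest point of $T_{j-1}$. By (2), the probability that some link of level $j$ exceeds $2^jt$ standard deviations in absolute value is at most
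$$e^{2\nu b_j-4^jt^2/2}=q^{4^j},\qquad\text{where } q:=e^{-(u+5\sqrt\nu)(u+\sqrt\nu)/2}\le e^{-5/2}e^{-u^2/2}.$$
These probabilities sum to at most $q/(1-q)\le\frac12e^{-u^2/2}$. Each $g(\mathbf x)$ is a sum of links, at most one from each level. So if no link is that large, then for all $\mathbf x\in T$,
$$|g(\mathbf x)|\le ts+\sum_{j\ge1}2^jt\,\frac{\sqrt{\lambda\rho}}{b_{j-1}}=ts+4\sqrt{\nu\lambda\rho}.\qquad\square$$

### 3.2 Proof of Parts (a)–(c)

*Proof of (a).* Each of the $k$ entries of $\Sigma_{\mathsf M}(\cdot,\mathbf X)$ is $L_\Sigma$-Lipschitz, so the Cauchy–Schwarz inequality gives the constant $L_\mu$. Since $\sigma=\|\eta\|_2$ and projections do not increase norms, (1) gives
$$|\sigma(\mathbf x)-\sigma(\mathbf y)|\le\|\eta(\mathbf x)-\eta(\mathbf y)\|_2\le\|f(\mathbf x)-f(\mathbf y)\|_2\le\omega(\|\mathbf x-\mathbf y\|).\qquad\square \tag{4}$$

*Proof of (b).* Take a grid $\mathbb X_\tau$ of size $M(\tau,\mathcal X)$. By (2), outside an event of probability at most $M(\tau,\mathcal X)e^{-\beta/2}=\alpha$, we have $|\eta|\le\sqrt\beta\,\sigma$ on the grid. For any $\mathbf x\in\mathcal X$ and a grid point $\mathbf z$ within $\tau$ of it, part (a) then yields
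$$|\eta(\mathbf x)|\le\sqrt\beta\,\sigma(\mathbf z)+(L_\mu+L_f)\tau\le\sqrt\beta\,\sigma(\mathbf x)+\gamma.\qquad\square$$

*Proof of (c) for convex $\mathcal X$.* Let $Q$ be a countable dense subset of $\mathcal X$ that is closed under rational convex combinations, and put $u=\sqrt{2\log(2d/\alpha_L)}$. By (1), Lemma 1 applies to $\partial_if$ on $Q$ with $\nu=d$, $\rho=r$, $s=s_i$, and $\lambda=2L_\Sigma^{\partial i}$. Since $5+4\sqrt2<11$, with probability at least $1-\alpha_L$ we have
$$\sup_Q|\partial_if|\le us_i+11\sqrt d\,m_i,\qquad i=1,\dots,d. \tag{5}$$
On this event $\sup_Q\|\nabla f\|\le L^*$. For $\mathbf x,\mathbf y\in Q$, the fundamental theorem of calculus gives
$$f(\mathbf y)-f(\mathbf x)=\lim_{N\to\infty}\frac1N\sum_{l=1}^N(\mathbf y-\mathbf x)^\top\nabla f\Big(\mathbf x+\frac lN(\mathbf y-\mathbf x)\Big)$$
in $L^2(\mathrm P)$, and hence almost surely along a subsequence. All evaluation points lie in $Q$. Thus, almost surely on the event (5), $f$ is $L^*$-Lipschitz on $Q$, and by continuity on $\mathcal X$. $\square$

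The earlier proofs pass from a gradient bound on $\mathcal X$ to a Lipschitz bound, which tacitly uses convexity. At this point we have therefore recovered everything that they establish in Theorem 1. Appendix A proves (c) for an arbitrary compact set.

### 3.3 Proof of Part (d)

Combining (b) and (c) by a union bound, as suggested in [9], gives only the level $1-\alpha-\alpha_L$. To reach $1-\alpha$, we regress the error on its value at a grid point, a standard device in the study of Gaussian extremes [13].

*Proof of (d).* Put $S=\|(s_i)_{i=1}^d\|$ and $p=e^{-\beta/2}=\alpha/M(\tau,\mathcal X)$. By stationarity, $\mathrm E\|\nabla f\|^2=S^2$ on all of $\mathbb R^d$. Integrating along a segment gives
$$\|f(\mathbf x)-f(\mathbf y)\|_2\le S\|\mathbf x-\mathbf y\|. \tag{6}$$

Let $Q$ be countable and dense in $\mathcal X$. Fix a grid point $\mathbf z$, and let $T$ consist of the points of $Q$ within $\tau$ of $\mathbf z$. Set $Z=\eta(\mathbf z)/\sigma(\mathbf z)$, or $Z=0$ if $\sigma(\mathbf z)=0$, and define
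$$R(\mathbf x)=\eta(\mathbf x)-\mathrm E[\eta(\mathbf x)Z]\,Z,\qquad\text{so that}\qquad|\eta(\mathbf x)|\le\sigma(\mathbf x)|Z|+|R(\mathbf x)|.$$
The GP $R$ vanishes at $\mathbf z$. It is uncorrelated with $Z$, and hence independent of it. Being a projection of $\eta$, it has increments that obey the upper bounds in (4) and (6).

Apply Lemma 1 to $R$ on $T$ with $\nu=d$, $\rho=\tau$, $s=\min\{\omega(\tau),S\tau\}$, $\lambda=2\tau S^2$, and $u=\sqrt\beta$. With probability at least $1-p/2\ge\sqrt{1-p}$,
$$\sup_T|R|\le\sqrt\beta\,s+11\sqrt d\,S\tau\le\sqrt\beta\,\omega(\tau)+L^*\tau\le\gamma. \tag{7}$$
By (2), the event $|Z|\le\sqrt\beta$ also has probability at least $\sqrt{1-p}$. By independence, $|\eta|\le\sqrt\beta\,\sigma+\gamma$ holds on $T$ with probability at least $1-p$. A union bound over the grid gives this inequality on $Q$ with probability at least $1-\alpha$, and continuity extends it to $\mathcal X$. $\square$

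## 4 Discussion

This section compares the proof with the earlier one and records what else it gives. Table 1 lists the steps that differ.

Table 1. Ingredients of the two proofs of parts (a)–(c) on a convex input space.

| Step | Proof in [10] | This work |
|---|---|---|
| Continuity of $\sigma$ | Kernel-metric inequality, quoted from [5] | The same inequality, by the projection in (4) |
| Regularity of $f$ | Differentiability of sample paths [8] | Riemann sums in $L^2(\mathrm P)$ |
| Expected supremum of $\partial_if$ | Dudley's theorem and an estimate of the entropy integral | Not needed |
| Tail of the supremum | Borell–TIS inequality | Lemma 1 |

Lemma 1 is itself a chaining argument, as is the proof of Dudley's theorem. The saving is that this one argument already ends with the required tail bound. No entropy integral has to be evaluated, and Gaussian concentration is not used in any form beyond the scalar inequality (2).

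The proof also gives three refinements. First, for convex $\mathcal X$, inequality (5) lowers the constant $12\sqrt6\approx29.4$ to $11$. Second, for convex $\mathcal X$ and a twice continuously differentiable covariance, stationarity can be dropped, because the segment behind (6) stays in $\mathcal X$. By comparison, [9] assumes four continuous derivatives. Third, the first inequality in (7) shows that (3) remains true with $\gamma$ replaced by
$$(\sqrt\beta+11\sqrt d)\,S\tau .$$
This offset does not depend on the simulation outputs, the design, or the noise variances.

## 5 Conclusion

In this paper, we proved the uniform error bound for SK, with all of its stated constants, from the normal tail bound and a count of grid points. Tying the coarsest grid to the confidence level removes the need for the general theory of Gaussian suprema. Like the theorem itself, the argument treats the covariance function and the noise variances as known. A natural next question is whether the projection argument can also weaken the conditions that [3] imposes when the noise variances are estimated.

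## A Proof of Theorem 1(c) for Nonconvex Input Spaces

When segments can leave $\mathcal X$, a gradient bound on $\mathcal X$ no longer controls the difference quotients. We therefore apply Lemma 1 to the quotients themselves. The change of variable $h\mapsto\theta(h)$ below follows the spectral regularization idea of Lifshits and Weber [11], which builds on Talagrand [15].

*Proof.* Put $S=\|(s_i)\|$, $m=\|(m_i)\|$, and $u=\sqrt{2\log(2d/\alpha_L)}$. If $S=0$, then $f$ is almost surely constant by (6). Otherwise let $\kappa=m/S\ge1$.

*Spectral form.* By Bochner's theorem, $\Sigma_{\mathsf M}(\mathbf x,\mathbf y)=\int e^{\mathrm i\mathbf w^\top(\mathbf x-\mathbf y)}F(\mathrm d\mathbf w)$ for a finite measure $F$. Thus $f(\mathbf x)\mapsto e^{\mathrm i\mathbf w^\top\mathbf x}$ extends to a linear isometry into $L^2(F)$. Write $a=\|\mathbf w\|$. Differentiating twice and applying (1) to each $\partial_if$ gives, for $\mathbf x,\mathbf x'\in\mathcal X$,
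$$\int a^2\,\mathrm dF=S^2,\qquad\int a^2\big|e^{\mathrm i\mathbf w^\top\mathbf x}-e^{\mathrm i\mathbf w^\top\mathbf x'}\big|^2\mathrm dF=\sum_{i=1}^d\|\partial_if(\mathbf x)-\partial_if(\mathbf x')\|_2^2\le\frac{2m^2}{r}\|\mathbf x-\mathbf x'\|. \tag{A.1}$$

Let $Q$ be countable and dense in $\mathcal X$. Write each pair of distinct points of $Q$ as $\mathbf x$ and $\mathbf x+h\mathbf v$, with $h>0$ and $\|\mathbf v\|=1$. The quotient $D=(f(\mathbf x+h\mathbf v)-f(\mathbf x))/h$ satisfies $\|D\|_2\le S$ by (6). It corresponds to $e^{\mathrm i\mathbf w^\top\mathbf x}\varphi$, where
$$\varphi(\mathbf v,h)=\frac{e^{\mathrm ih\mathbf w^\top\mathbf v}-1}{h}=\mathrm i\,\mathbf w^\top\mathbf v\int_0^1e^{\mathrm ith\mathbf w^\top\mathbf v}\,\mathrm dt.$$

*Increments.* These two expressions show that $|\varphi|\le a$ and that $\varphi$ is $a$-Lipschitz in $\mathbf v$. They also show that $(1+ah)\varphi$ is bounded by $3a$ and is $\frac32a^2$-Lipschitz in $h$. For $h<h'$, the difference $\Delta=|\varphi(\mathbf v,h)-\varphi(\mathbf v,h')|$ therefore satisfies
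$$(1+ah)\Delta\le6a,\qquad(1+ah')\Delta\le\tfrac32a^2(h'-h)+a(h'-h)|\varphi(\mathbf v,h)|\le\tfrac52a^2(h'-h).$$
Multiplying these inequalities and integrating gives
$$\int\Delta^2\,\mathrm dF\le15S^2\big(\theta(h)-\theta(h')\big),\qquad\text{where }\theta(h):=\frac1{S^2}\int\frac{a^2}{1+ah}\,\mathrm dF\in(0,1). \tag{A.2}$$

Since $\theta$ is strictly decreasing, we may index $D$ by $\mathbf p=(\mathbf x/r,\mathbf v,\theta(h))$. The index set has diameter at most $\sqrt6$ and lies in $\mathbb R^\nu$, where $\nu=2d+1\le3d$. Change $\mathbf x$, $\mathbf v$, and $h$ one at a time. By (A.1), (A.2), and $\|\mathbf v-\mathbf v'\|\le2$,
$$\|D(\mathbf p)-D(\mathbf p')\|_2\le\big(\sqrt2+\sqrt2+\sqrt{15}\big)\,m\,\|\mathbf p-\mathbf p'\|^{1/2}\le7m\,\|\mathbf p-\mathbf p'\|^{1/2}.$$

*Union bound.* Cover the index set by balls of radius $\rho=1/(49\kappa^2)$ centered on a $\rho$-net. Their number is at most $(242\kappa^2)^\nu\le e^{18d\kappa^2}$. On each ball, apply Lemma 1 with $s=S$, $\lambda=49m^2$, and $u'=\sqrt{u^2+36d\kappa^2}$ in place of $u$. Outside an event of probability at most $e^{-u^2/2}\le\alpha_L$, we obtain
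$$\sup|D|\le(u'+9\sqrt\nu)S\le(u'+16\sqrt d)S.$$
Using $u'\le u+6\kappa\sqrt d$, $\kappa\ge1$, and then $m_i\ge s_i$, we conclude that
$$\sup|D|^2\le u^2S^2+32u\sqrt d\,S^2+484\,d\,m^2\le\sum_{i=1}^d\big(us_i+12\sqrt{6d}\,m_i\big)^2=(L^*)^2.$$
Hence $f$ is $L^*$-Lipschitz on $Q$, and by continuity on $\mathcal X$. $\square$
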